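# On Estimating Multivariate Distributions from One Threshold Query per Sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner must estimate the empirical distribution of a sequence of points in $[n]^d$, but may ask only one threshold query about each point. For $d=1$, it is known that $O(\epsilon^{-3}\log n)$ points suffice even against an adaptive adversary. We show that a polylogarithmic dependence on $n$ is achievable in every fixed dimension, and we determine the exponent of $\epsilon$ for both natural types of query. For coordinatewise thresholds, the sample complexity is $\epsilon^{-3}\log n\cdot\log^{\Theta(d)}(1/\epsilon)$ when $d\ge2$. On fine grids, adaptive sequences are then strictly harder than i.i.d. ones, which is not the case on the line. For linear thresholds, the sample complexity is $\epsilon^{-(d+2)}$ up to powers of $\log n$, and it is at least of order $\log^2 n$. Finally, for distributions with bounded density, we show that estimating the cumulative distribution function takes exactly $\Theta(\epsilon^{-3}\log^{2d-1}(1/\epsilon))$ queries.

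## 1. Introduction

Uniform estimation of a cumulative distribution function (CDF) is a basic statistical task, and $O(\epsilon^{-2})$ fully observed samples suffice for it. In many applications, however, a sample is seen only through one comparison. A seller who posts a price learns only whether the buyer accepts it. The buyers may also change over time, possibly in response to earlier prices.

Meister and Nietert (2021) modeled this situation by letting an adversary choose a sequence in $[n]$, with one threshold query allowed per element. Okoroafor et al. (2023) showed that $O(\epsilon^{-3}\log n)$ elements suffice to estimate the empirical CDF. This is the optimal order even for i.i.d. data.

For vector-valued data there are two natural queries. An *orthant* query asks whether every coordinate is below its own threshold, as when a trade needs the consent of several agents. A *halfspace* query compares a linear function with a threshold, as when a buyer with additive values is offered a bundle. Castiglioni et al. (2026) recently treated orthant queries for i.i.d. data. Their algorithm first learns a family of boxes suited to the distribution, which is of no help if the distribution later changes. This leaves the following question.

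> *In dimension $d\ge2$, can an arbitrary sequence be estimated from $\mathrm{polylog}(n)$ one-bit observations, and at what cost in $\epsilon$?*

To our knowledge, no such bound was known for either type of query. For halfspaces, we know of none even for i.i.d. data.

### 1.1 Our Contributions

We answer the question positively for both types. With $L=\log(1/\epsilon)$, $d\geq 2$ fixed and $n\ge\epsilon^{-d}$, our bounds are as follows.

| Queries | Data | Lower bound | Upper bound |
|---|---|---|---|
| Orthants | adaptive | $\epsilon^{-3}L^{2d-2}\log n$ | $\epsilon^{-3}L^{3d-3}\log n$ |
| Orthants | i.i.d. | $\epsilon^{-3}(\log n+L^{2d-1})$ | $\epsilon^{-3}(\log n+L^{3d-2})$ |
| Orthants | bounded density | $\epsilon^{-3}L^{2d-1}$ | $\epsilon^{-3}L^{2d-1}$ |
| Halfspaces | i.i.d. or adaptive | $\epsilon^{-(d+2)}+\log^2n$ | $\epsilon^{-(d+2)}\log^{2d+3}n$ |

- In Section 3, we reduce estimation against an adaptive adversary to testing a known distribution. As a consequence, for every finite query family $\mathcal Q$, adaptivity costs at most a factor $O(\log|\mathcal Q|)$ in samples and a constant factor in accuracy.

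- In Section 4, we prove the bounds on the grid. The exponent of $1/\epsilon$ is $3$ for orthants and $d+2$ for halfspaces. For orthants on fine grids, adaptive data need at least $\Omega(L^{2d-2})$ times more samples than i.i.d. data.

- In Section 5, we find the exact order for bounded densities. This sharpens the $\epsilon^{-3}L^{O(d)}$ bound of Castiglioni et al. (2026) and shows that the power of the logarithm must grow with the dimension.

On the grid, the powers of the logarithms in our upper and lower bounds do not match. Our results concern sample complexity, and we make no claim about running time.

### 1.2 Related Work

**Threshold queries.** Estimating one quantile of i.i.d. data is noisy binary search (Karp and Kleinberg 2007). The CDF bounds of Meister and Nietert (2021), who also discuss multivariate extensions, are polynomial in $n$. Okoroafor et al. (2023) obtain the logarithmic bound on the line through Blackwell approachability. Castiglioni et al. (2026) treat i.i.d. data on a grid. For densities bounded by $\sigma$, they deduce the bound $\epsilon^{-3}\log(\sigma d/(\epsilon\delta))^{O(d)}$ at confidence $1-\delta$.

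**Censored and binary-choice data.** With passively drawn queries, orthant feedback is multivariate interval censoring, for which Gao and Wellner (2013) give Hellinger rates. Passive halfspace feedback is the random-coefficients choice model, which Gautier and Kitamura (2013) study under smoothness assumptions.

**Adversarial decision making.** Our reduction adapts exploration by optimization (Lattimore and Szepesvári 2020, Lattimore and György 2021). We follow the exponential-moment version of Foster et al. (2022), who relate adversarial regret to the complexity of a convexified stochastic problem. Other borrowed techniques are credited where they are used.

### 1.3 Notation

We write $[n]=\{1,\dots,n\}$. Inequalities between vectors are coordinatewise, and $|r|=\sum_a r_a$ for a nonnegative integer vector $r$. The KL divergence between Bernoulli laws is $\mathrm{kl}(p\|p')$, and it is at most $(p-p')^2/(p'(1-p'))$. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide constants that depend only on $d$. For orthants and halfspaces we assume throughout that $n\ge2$ and that $\epsilon$ is below a constant depending on $d$.

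## 2. Problem Formulation

Let $\mathcal X$ be a finite set and $\mathcal Q$ a family of subsets of $\mathcal X$. For a function $\nu$ on $\mathcal Q$, such as a signed measure, put $\|\nu\|_{\mathcal Q}=\max_{q\in\mathcal Q}|\nu(q)|$.

In each round $t\in[T]$, an adversary chooses $x_t\in\mathcal X$ while the learner chooses $q_t\in\mathcal Q$. Both may randomize, and the adversary knows all earlier queries. The learner observes only $a_t=\mathbf 1\{x_t\in q_t\}$. At the end it outputs $\hat\mu:\mathcal Q\to\mathbb R$ and incurs the error
$$\mathrm{err}=\Big\|\hat\mu-\frac1T\sum_{t=1}^T\delta_{x_t}\Big\|_{\mathcal Q}.$$

Let $T^{\rm adv}_{\mathcal Q}(\epsilon)$ be the least $T$ for which some learner has $\mathbb E[\mathrm{err}]\le\epsilon$ against every adversary. Define $T^{\rm iid}_{\mathcal Q}(\epsilon)$ in the same way for points drawn independently from an unknown $\mu$, with error $\|\hat\mu-\mu\|_{\mathcal Q}$.

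On $\mathcal X=[n]^d$, let $\mathcal O$ consist of the orthants $O_y=\{x:x\le y\}$, and let $\mathcal H$ consist of the intersections of halfspaces with the grid. Both families include the empty set. We have $\log|\mathcal O|\lesssim\log n$, and Sauer's lemma gives $\log|\mathcal H|\lesssim\log n$.

We use two simple facts. First, if expected error $\epsilon$ is attainable at horizon $T$, it is attainable at every multiple of $T$: run independent copies on consecutive blocks and average. Second, both families have VC dimension at most $d+1$. The empirical measure of $T$ i.i.d. points therefore has expected uniform error $O(T^{-1/2})$ (van der Vaart and Wellner 1996). Together these give, for both families,
$$T^{\rm iid}_{\mathcal Q}(2\epsilon)\le T^{\rm adv}_{\mathcal Q}(\epsilon)+O(\epsilon^{-2}).\tag{1}$$

## 3. A Testing-Based Framework for One-Bit Estimation

In this section $\mathcal Q$ is arbitrary. A *design* is a probability distribution $\rho$ on $\mathcal Q$.

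### 3.1 Estimation Implies Testing

**Lemma 1.** *Let $T=T^{\rm iid}_{\mathcal Q}(\epsilon)\geq 1$. For every distribution $\bar\mu$ there is a design $\rho$ such that every $\mu$ with $\|\mu-\bar\mu\|_{\mathcal Q}\ge10\epsilon$ satisfies*
$$T\cdot\mathbb E_{q\sim\rho}\,\mathrm{kl}\big(\bar\mu(q)\,\|\,\mu(q)\big)\ge4/5.$$

*Proof.* Let $\rho$ be the law of the query in a uniformly random round when the data come from $\bar\mu$. By the chain rule, the left side is the KL divergence between the transcripts under $\bar\mu$ and $\mu$. By Markov's inequality, the event $\|\hat\mu-\bar\mu\|_{\mathcal Q}<5\epsilon$ has probability at least $4/5$ under $\bar\mu$ and at most $1/5$ under $\mu$. Finally, $\mathrm{kl}(4/5\|1/5)>4/5$. ∎

### 3.2 Testing Implies Estimation

Let $\mathrm{aff}(p,p')=\sqrt{pp'}+\sqrt{(1-p)(1-p')}$, and define
$$D_\rho(\mu,\bar\mu)=\mathbb E_{q\sim\rho}\big[1-\mathrm{aff}(\mu(q),\bar\mu(q))^2\big],\qquad \|\nu\|_\rho^2=\mathbb E_{q\sim\rho}\,\nu(q)^2.$$
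The standard inequality $(p-p')^2\le1-\mathrm{aff}(p,p')^2$ gives $\|\mu-\bar\mu\|_\rho^2\le D_\rho(\mu,\bar\mu)$.

For $b,\gamma>0$, call $\mathcal Q$ *$(b,\gamma)$-testable* if every distribution $\bar\mu$ has a design $\rho$ with
$$\|\mu-\bar\mu\|_{\mathcal Q}\le b+\gamma D_\rho(\mu,\bar\mu)\quad\text{for all distributions }\mu.\tag{2}$$
The design may depend on $\bar\mu$. Although a learner facing an adversary has no such reference distribution, the condition turns out to be sufficient.

Let $\mathcal I=\mathcal Q\times\{\pm1\}$ and $\eta=1/(2\gamma)$. For $i=(q',s)\in\mathcal I$, put $e_i(x,\bar\mu)=s(\mathbf 1\{x\in q'\}-\bar\mu(q'))$. The learner keeps a strictly positive distribution $w$ on $\mathcal I$. A *move* consists of a forecast distribution $\bar\mu$, a query $q$, and strictly positive distributions $w^0,w^1$ on $\mathcal I$. Its payoff is
$$\Gamma_w(x,i)=\eta\, e_i(x,\bar\mu)+\sqrt{w(i)/w^{a}(i)}-1,\qquad a=\mathbf 1\{x\in q\}.$$

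> **Algorithm 1.** Let $w_1$ be uniform on $\mathcal I$. For $t=1,\dots,T$:
> 1. Find a finitely supported random move with $\mathbb E\,\Gamma_{w_t}(x,i)\le2\eta b$ for all $(x,i)$. Let $\bar\mu_t$ be its mean forecast.
> 2. Draw the move, ask its query, observe $a_t$, and set $w_{t+1}=w^{a_t}$.
>
> Output the distribution $\hat\mu=\frac1T\sum_t\bar\mu_t$.

**Theorem 1.** *If $\mathcal Q$ is $(b,\gamma)$-testable, then Algorithm 1 is well defined. Against every adversary,*
$$\mathbb E[\mathrm{err}]\le2b+3\gamma\log(2|\mathcal Q|)/T.$$
*With probability at least $1-\delta$, the error exceeds this bound by at most $2\gamma\log(1/\delta)/T$.*

**Corollary 1.** *For every finite query family, $T^{\rm adv}_{\mathcal Q}(50\epsilon)\le\lceil15\,T^{\rm iid}_{\mathcal Q}(\epsilon)\log(2|\mathcal Q|)\rceil$.*

We apply Theorem 1 in the following form. Suppose every $\bar\mu$ has a design $\rho$ such that
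$$\|\mu-\bar\mu\|_{\mathcal Q}\le\epsilon/8+\sqrt V\,\|\mu-\bar\mu\|_\rho\quad\text{for all }\mu.\tag{3}$$
By the AM–GM inequality, (2) then holds with $b=\epsilon/4$ and $\gamma=2V/\epsilon$. Hence
$$T^{\rm adv}_{\mathcal Q}(\epsilon)\le\lceil12V\epsilon^{-2}\log(2|\mathcal Q|)\rceil.\tag{4}$$

## 4. Sample Complexity for Orthants and Halfspaces

### 4.1 Lower Bounds

**Theorem 2.** *Let $d\ge1$ and $n\ge\epsilon^{-2}$. Then*
$$T^{\rm iid}_{\mathcal O}(\epsilon)\gtrsim\frac{\log n+L^{2d-1}}{\epsilon^3},\qquad T^{\rm adv}_{\mathcal O}(\epsilon)\gtrsim\frac{L^{2d-2}\log n}{\epsilon^3}.$$

The hard instances add about $L^{d-1}$ low bumps to the CDF. The bumps have different aspect ratios and a common hidden center. Their heights add up at the center, while a typical query that meets any of them meets only a few. An adaptive adversary repeats this construction about $\log n/L$ times, each time zooming in on a point where the learner is still uncertain.

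**Theorem 3.** *Let $d\ge2$ and $n\ge\epsilon^{-d}$. Then both $T^{\rm iid}_{\mathcal H}(\epsilon)$ and $T^{\rm adv}_{\mathcal H}(\epsilon)$ are $\gtrsim\epsilon^{-(d+2)}+\log^2n$.*

Thus the linear dependence on $\log n$ fails for halfspaces, even in the plane and at constant accuracy.

### 4.2 Upper Bounds

**Theorem 4.** *For every $d\ge1$,*
$$T^{\rm iid}_{\mathcal O}(\epsilon)\lesssim\frac{\log n+L^{3d-2}}{\epsilon^3},\qquad T^{\rm adv}_{\mathcal O}(\epsilon)\lesssim\frac{L^{3d-3}\log n}{\epsilon^3}.$$

The second bound recovers that of Okoroafor et al. (2023) when $d=1$. When $\log n\ge L^{3d-2}$ and $d\geq 2$, Theorems 2 and 4 give $T^{\rm iid}_{\mathcal O}(\epsilon)\asymp\epsilon^{-3}\log n$, and therefore
$$T^{\rm adv}_{\mathcal O}(\epsilon)\gtrsim L^{2d-2}\,T^{\rm iid}_{\mathcal O}(\epsilon).$$

**Theorem 5.** *For every $d\ge2$, $T^{\rm adv}_{\mathcal H}(\epsilon)\lesssim\epsilon^{-(d+2)}\log^{2d+3}n$.*

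On the line, every threshold lies between two consecutive quantiles. For halfspaces we use brackets built from $d+1$ halfspaces each. Such a bracket cannot be queried directly. We show that it is a linear combination of single halfspaces with polylogarithmic total weight.

## 5. The Exact Rate for Bounded Densities

Consider now orthant queries on $[0,1]^d$. An adversary is *$\sigma$-smooth* if each $x_t$, given the past, has a density bounded by $\sigma$. This includes i.i.d. data with a bounded density.

**Theorem 6.** *For every $d\ge1$ and $\sigma\ge2$, expected error $\epsilon$ is attainable with*
$$O\big(\sigma\epsilon^{-3}\log^{2d-1}(\sigma/\epsilon)\big)$$
*independent uniform queries, both for i.i.d. data with density at most $\sigma$ and against $\sigma$-smooth adversaries. In both settings, every learner needs $\gtrsim\epsilon^{-3}L^{2d-1}$ queries.*

For fixed $\sigma$, the sample complexity is therefore $\Theta(\epsilon^{-3}L^{2d-1})$. Neither adaptive queries nor adaptive data change this order. For i.i.d. data with large $\sigma$, applying Theorem 4 to a grid of side $O(\sigma/\epsilon)$ gives the alternative bound $O(\epsilon^{-3}(\log\sigma+L^{3d-2}))$.

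## 6. Proofs

### 6.1 Proofs of Theorem 1 and Corollary 1

**A good random move exists.** Fix $w$. Suppose that no convex combination of payoff vectors has all its coordinates below $2\eta b$. Separate their convex hull from the open convex set $\{g:\max g<2\eta b\}$. This yields a probability distribution $\xi$ on $\mathcal X\times\mathcal I$ with $\mathbb E_\xi\Gamma_w\ge2\eta b$ for every move.

For $(x,i)\sim\xi$, let $\bar\mu$ be the law of $x$ and $\mu_i$ its conditional law given $i$. Let $\rho$ be the design in (2), and put $\bar D=\sum_i\xi(i)D_\rho(\mu_i,\bar\mu)$. With the forecast $\bar\mu$, inequality (2) gives
$$\mathbb E_\xi\, e_i(x,\bar\mu)\le b+\gamma\bar D.$$

For a query $q$ with answer $a$, and $\zeta\in(0,1)$, take $w^a=(1-\zeta)\xi(\cdot\mid a)+\zeta w$. If $a$ has probability zero, take $w^a=w$. Then
$$\begin{aligned}\sqrt{1-\zeta}\;\mathbb E_\xi\sqrt{\frac{w(i)}{w^a(i)}}&\le\sum_i\sqrt{w(i)\xi(i)}\;\mathrm{aff}(\mu_i(q),\bar\mu(q))\\&\le1-\frac12\sum_i\xi(i)\big[1-\mathrm{aff}(\mu_i(q),\bar\mu(q))^2\big].\end{aligned}$$
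The first step is Bayes' rule. The second is Cauchy–Schwarz followed by $\sqrt{1-s}\le1-s/2$.

Average over $q\sim\rho$ and let $\zeta\to0$. We obtain
$$2\eta b\le\eta(b+\gamma\bar D)-\bar D/2=\eta b,$$
a contradiction.

**Bound the error.** Given the past and $x_t$, Step 1 of the algorithm ensures that
$$\mathbb E\sqrt{w_t(i)/w_{t+1}(i)}\le1+\eta\big(2b-e_i(x_t,\bar\mu_t)\big)\le e^{\eta(2b-e_i(x_t,\bar\mu_t))}.$$
Hence, for each $i$,
$$\mathbb E\Big[\sqrt{w_1(i)/w_{T+1}(i)}\;\exp\Big(\eta\sum_t\big(e_i(x_t,\bar\mu_t)-2b\big)\Big)\Big]\le1.$$
The square root is at least $|\mathcal I|^{-1/2}$, and $\mathrm{err}=\max_i\frac1T\sum_te_i(x_t,\bar\mu_t)$. Summing over $i$ gives
$$\mathbb E\,e^{\eta T(\mathrm{err}-2b)}\le|\mathcal I|^{3/2}.$$
Jensen's and Markov's inequalities complete the proof of Theorem 1. ∎

**Proof of Corollary 1.** Take $T$ and $\rho$ from Lemma 1. Suppose $\Delta=\|\mu-\bar\mu\|_{\mathcal Q}>20\epsilon$, and put $\lambda=10\epsilon/\Delta<1/2$. Convexity and the $\chi^2$ bound on KL give
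$$\mathrm{kl}\big(p\,\|\,p+\lambda(p'-p)\big)\le2\lambda\,\mathrm{kl}\Big(p\,\Big\|\,\frac{p+p'}2\Big)\le4\lambda\big(1-\mathrm{aff}(p,p')^2\big).$$
Lemma 1 applied to $\bar\mu+\lambda(\mu-\bar\mu)$ now yields $\Delta\le50\epsilon T D_\rho(\mu,\bar\mu)$. So $\mathcal Q$ is $(20\epsilon,50\epsilon T)$-testable, and Theorem 1 applies. ∎

### 6.2 Proof of Theorem 2

**Construct the prior.** We first work on $[0,1]^d$. Let $m$ be a large integer, $k=\lfloor m/2\rfloor$ and $N=2^k$. Define
$$\mathcal R=\{r\in\mathbb N^d:\ |r|=m,\ r_1\ge k+4,\ r_2,\dots,r_d\ge4\},\qquad M=|\mathcal R|\asymp m^{d-1}.$$
For an integer $s$, let
$$g_s=\mathbf 1_{(-2^{1-s},-2^{-s}]}-\mathbf 1_{(2^{-s},2^{1-s}]},\qquad G_s(t)=\int_{-\infty}^tg_s.$$
Then $G_s(0)=2^{-s}$ and $0\le G_s(t)\le2^{-s}\mathbf 1\{|t|<2^{1-s}\}$. Put
$$\psi(x)=\sum_{r\in\mathcal R}\prod_{a=1}^dg_{r_a}(x_a),\qquad\Psi(x)=\sum_{r\in\mathcal R}\prod_{a=1}^dG_{r_a}(x_a).$$
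The functions $g_s$ have disjoint supports, so $|\psi|\le1$. Also $0\le\Psi\le\Psi(0)=M2^{-m}=:h$.

Cut $(1/4,3/4)^d$ along the first coordinate into $N$ equal open slabs $\Sigma_1,\dots,\Sigma_N$. Let $z_j$ be uniform on the points of $2^{-m}\mathbb Z^d$ in the closed box concentric with $\Sigma_j$ and with half its side lengths. Let $u$ be uniform on $\{0,1\}^N$, with all these choices independent. The data have density and CDF
$$f_{u,z}(x)=1+\sum_ju_j\psi(x-z_j)\in[0,2],\qquad F_{u,z}(y)=\prod_ay_a+\sum_ju_j\Psi(y-z_j).$$

The function $\Psi(\cdot-z_j)$ vanishes outside $\Sigma_j$. There are at least $2^{md}4^{-d}/N$ possible values of $z_j$. Moreover, $\sum_a\max(r_a,r'_a)=m+\|r-r'\|_1/2$ for $r,r'\in\mathcal R$. Counting grid points therefore gives, for every $y$,
$$\mathbb E\,\Psi(y-z_j)^2\lesssim N8^{-m}\sum_{r,r'\in\mathcal R}2^{-\|r-r'\|_1/2}\lesssim NM8^{-m}.\tag{5}$$

**Lemma 2.** *For large $m$ there is an even integer $\tau\asymp m8^m/M$ such that, after at most $\tau$ queries, every guess $\hat u$ satisfies $\mathbb P(\hat u=u)\le3/4$.*

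The factor $m\asymp\log N$ is the cost of recovering all of $N$ noisy bits (cf. Feige et al. 1994). We vary one coordinate of a product prior while conditioning on the others, as in the conditional Fano argument of Zhang et al. (2026).

*Proof.* Suppose $\mathbb P(\hat u=u)>3/4$ after queries $y_1,\dots,y_T$. Draw $j$ uniformly from $[N]$, independently of everything else. Let $P$ be the joint law of $(j,u,z)$, the transcript and the guess. Let $Q$ be the same law when the data are generated with $u_j$ replaced by $1$.

The event $E=\{u_j=0,\ \hat u=u\}$ has $P(E)\ge1/4$. Write $\mathbb P_{v}$ for probability given $u=v$. Then
$$Q(E)=\frac1{N2^N}\sum_{v}\sum_{j:v_j=1}\mathbb P_v(\hat u=v-e_j)\le\frac1N.$$
Data processing gives $\mathrm{KL}(P\|Q)\ge\frac14\log N-\log2$.

Inside a slab, all answer probabilities lie in $[4^{-d},7/8]$. Under $P$, given $j$ and $u_j=0$, the transcript is independent of $z_j$. The chain rule and (5) give
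$$\mathrm{KL}(P\|Q)\lesssim\sum_t\mathbb E_P\big[\mathbf 1\{u_j=0\}\Psi(y_t-z_j)^2\big]\lesssim NM8^{-m}\sum_tP(y_t\in\Sigma_j)\le M8^{-m}T.$$
The last step holds because the slabs are disjoint and $j$ is independent of $y_t$ under $P$. Hence $T\gtrsim m8^m/M$. ∎

From now on, let $m$ be the largest integer with $h\ge100\epsilon$. Then
$$m\asymp L,\qquad2^m\asymp M/\epsilon,\qquad2^m\le\epsilon^{-2},\qquad\tau\asymp\epsilon^{-3}L^{2d-1}.$$

**Bound the i.i.d. complexity.** If the expected error is at most $\epsilon$, then the error is below $h/2$ with probability greater than $3/4$. On that event, $u_j=1$ exactly when the estimate exceeds $\prod_ay_a+h/2$ at some $y\in\Sigma_j\cap2^{-m}\mathbb Z^d$. Lemma 2 therefore forces $T>\tau$. Rounding $x$ to $\lceil2^mx\rceil$ carries this bound to $[2^m]^d\subseteq[n]^d$.

The remaining term is one-dimensional. Let $K=\lfloor1/(20\epsilon)\rfloor$, and put mass $1/4$ at each of $1$ and $n$. Between them take $K$ disjoint blocks of length at least $\sqrt n$. In each block, put mass $1/(2K)$ at an independent uniform position.

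At any threshold in $[n-1]$, the CDF lies in $[1/4,3/4]$ and varies by at most $1/(2K)$ across instances. So each answer carries $O(K^{-2})$ mutual information. Expected error $\epsilon$ identifies all $K$ positions with probability at least $4/5$. Fano's inequality gives $T\gtrsim K^3\log n$.

**Construct two adaptive adversaries.** We use a blockwise zoom, as in Ben-David et al. (2009), and steer it by a posterior sample. Let $J=\lfloor\log_2n/m\rfloor\ge1$. By the first fact in Section 2, it suffices to rule out every $T\in[J\tau/2,J\tau]$. Split such a horizon into $J$ phases with lengths $\tau_\ell\in[\tau/2,\tau]$, and set $c_1=\mathbf 1$. In phase $\ell$, the adversary acts as follows.

1. It draws a fresh $(u,z)$ and a batch $X$ of $\tau_\ell$ rounded points from $f_{u,z}$. It presents each $x\in[2^m]^d$ in the batch as $c_\ell+2^{m(J-\ell)}(x-\mathbf 1)$.
2. After the phase, it independently draws $(u',z',X')$ from the prior conditioned on giving the same answers to the same queries.
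3. It chooses $Y_\ell\in[2^m]^d$ and sets $c_{\ell+1}=c_\ell+2^{m(J-\ell)}(Y_\ell-\mathbf 1)$.

Let $F_X$ denote the empirical CDF of $X$. Let $Y(X,X')$ maximize $F_X-F_{X'}$, with a fixed rule for ties. The *plus* adversary chooses $Y_\ell=Y(X,X')$, and the *minus* adversary chooses $Y_\ell=Y(X',X)$.

Put $y^*=c_{J+1}\in[n]^d$. Every coordinate of $y^*-c_{\ell+1}$ lies in $[0,2^{m(J-\ell)})$. So the point presented for $x$ in phase $\ell$ lies in $O_{y^*}$ exactly when $x\le Y_\ell$.

**Couple the two adversaries.** Given the past, the learner's internal randomness and the transcript of a phase, the triples $(u,z,X)$ and $(u',z',X')$ are i.i.d. Later phases depend on this phase only through the learner's view and $c_{\ell+1}$.

By induction, exchanging the two triples in every phase turns a run against the plus adversary into a correctly distributed run against the minus adversary. The two runs have the same output and the same $y^*$. Comparing their errors at $y^*$ gives
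$$\mathbb E_+[\mathrm{err}]+\mathbb E_-[\mathrm{err}]\ge\sum_{\ell=1}^J\frac{\tau_\ell}T\,\mathbb E_+\max_y\big(F_{X_\ell}-F_{X'_\ell}\big)(y).\tag{6}$$

Within a phase, each query induces an orthant query on $[2^m]^d$. Lemma 2, applied to the posterior mode, gives $\mathbb P(u=u')\le3/4$. By symmetry, with probability at least $1/8$ some $j$ has $u_j=1$ and $u'_j=0$. On that event, $F_{u,z}(z_j)-F_{u',z'}(z_j)=h$. The maximum difference of two CDFs is always nonnegative, so each expectation in the sum in (6) is at least
$$h/8-O(\tau^{-1/2})\ge h/10.$$
Here we used $\tau h^2\asymp mM2^m\to\infty$.

One of the two adversaries therefore forces expected error at least $h/20>\epsilon$. Since $J\tau\asymp\epsilon^{-3}L^{2d-2}\log n$, the proof is complete. ∎

### 6.3 Proof of Theorem 3

We give two constructions. Each consists of a distribution $\bar\mu$ and a random distribution $\mu$ such that
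$$\|\mu-\bar\mu\|_{\mathcal H}\ge20\epsilon\ \text{ always},\qquad\max_{q\in\mathcal H}\mathbb E\big(\mu(q)-\bar\mu(q)\big)^2\lesssim\kappa.\tag{7}$$

Mix each distribution equally with the uniform distribution on the $2^d$ corners of the grid. Every nontrivial halfspace contains one corner and misses another. Its answer probability is then bounded away from $0$ and $1$, so Lemma 1 gives $T^{\rm iid}_{\mathcal H}(\epsilon)\gtrsim1/\kappa$. We achieve $\kappa=\epsilon^{d+2}$ and $\kappa=\log^{-2}n$. The adversarial bound then follows from (1).

**Hide a thin slab.** Fix a smooth function $G$ supported in $[-1,1]$, with $G(0)\ne0$, $|G'|\le1$, and Fourier transform $\hat G(\omega)=O(|\omega|^d)$ near zero. A suitably shifted and scaled $d$-th derivative of a bump function has these properties.

Write $x=(x',x_d)$, and let $s=C\epsilon\le1/4$ for a large constant $C$. Draw $(a,c)$ uniformly from $[0,1/(4d)]^{d-1}\times[1/4,1/2]$. On $[0,1]^d$, compare the uniform density with
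$$1+G'\big((x_d-\langle a,x'\rangle-c)/s\big).$$

The perturbation gives zero mass to every halfspace whose definition does not involve $x_d$. To the halfspace $\{x_d\le\langle\tilde a,x'\rangle+\tilde c\}$ it gives mass
$$s\,W\Big(\frac{\tilde a-a}s,\frac{\tilde c-c}s\Big),\qquad\text{where }W(\alpha,\beta)=\int_{[0,1]^{d-1}}G(\langle\alpha,x'\rangle+\beta)\,dx'.$$
Complements receive the opposite mass. We have $W(0,0)=G(0)$. Plancherel's identity, first in $\beta$ and then in $\alpha$, gives
$$\iint W^2=\int|\hat G(\omega)|^2|\omega|^{-(d-1)}\,d\omega<\infty.$$
So one halfspace has discrepancy $s|G(0)|$, while every fixed halfspace has mean squared discrepancy $O(s^{d+2})$.

Rounding $x$ to $\lceil nx\rceil$ changes each discrepancy by $O(1/n)$, since it affects only a slab of that width. As $n^{-2}\le\epsilon^{d+2}$, condition (7) holds with $\kappa=\epsilon^{d+2}$.

**Hide a direction across many scales.** Work in a two-dimensional slice of the grid, with the origin at a central grid point. Take the largest $J$ with $2^{J+3}J^2\le n$, so that $J\asymp\log n$, and put $N=J^2$. For $\theta\in[N]$, let $\mu_\theta$ be uniform on the $2J$ points
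$$2^k(2N,2\theta)\quad\text{and}\quad-2^k(2N,2\theta-1),\qquad k\in[J].$$
Let $\theta$ be uniform and $\bar\mu=\mathbb E\mu_\theta$. The halfplane $\{2Nx_2\ge(2\theta-\frac12)x_1\}$ has mass $1$ under $\mu_\theta$ and mass $1/2$ under every other $\mu_{\theta'}$. Hence $\|\mu_\theta-\bar\mu\|_{\mathcal H}\ge1/4$.

Up to complementation, a nontrivial query is $q=\{\langle a,x\rangle\ge c\}$ with $\|a\|_2=1$ and $c>0$. Put
$$t_\theta=a_1+a_2\theta/N,\qquad\phi(t)=\frac1{2J}\#\{k\in[J]:2^{k+1}Nt\ge c\}.$$
Then
$$\mu_\theta(q)=\phi(t_\theta)+\phi\big(-t_\theta+a_2/(2N)\big).$$
If $|t_\theta|\ge1/N$, exactly one of the two arguments is positive, and it is within a factor $2$ of $|t_\theta|$. In that case
$$|\mu_\theta(q)-\phi(1)|\lesssim\big(1+\big|\log|t_\theta|\big|\big)/J.$$

We also have $\mathbb P(|t_\theta|\le v)\lesssim v$ for all $v\ge1/N$. Indeed, if $|a_2|\le1/3$ then $|t_\theta|\ge1/2$, and otherwise at most $6vN+1$ values of $\theta$ qualify. Integrating this tail bound gives
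$$\mathrm{Var}(\mu_\theta(q))\lesssim J^{-2}+N^{-1}.$$
So (7) holds with $\kappa=\log^{-2}n$. ∎

### 6.4 Proof of Theorem 4

**Pass to the continuum.** Fix $\bar\mu$, and let $\nu=\mu-\bar\mu$. Spread the mass of each grid point $x$ uniformly over $x+(-1,0]^d$, and let $F$ be the CDF of the spread version of $\nu$. In terms of the original grid measure,
$$F(y)=\mathbb E\,\nu(O_{\lfloor y+U\rfloor}),\qquad U\sim\mathrm{Unif}[0,1)^d.$$
By Jensen's inequality, it suffices to prove (3) for the spread measures with a design on real points.

**Build the boxes.** We use a range tree (Bentley 1980) balanced by $\bar\mu$. For each box of positive mass and each coordinate, fix a cut that halves its $\bar\mu$-mass. For $r\in\mathbb N_0^d$, start from $(0,n]^d$ and perform $r_1$ rounds of halving along coordinate $1$, then $r_2$ rounds along coordinate $2$, and so on. This produces $2^{|r|}$ boxes of *shape* $r$, each of mass $2^{-|r|}$.

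Fix an integer $m$ and a target $y\in[n]^d$. Run the following procedure, starting from the call $((0,n]^d,1)$. A call $(R,a)$, where $R$ has shape $r$, acts as follows.

- If $|r|=m$, it outputs $R$ as a *boundary* box. Otherwise it cuts $R$ along coordinate $a$, at position $c$, into a lower half $R^-$ and an upper half $R^+$.
- If $y_a\le c$, it calls $(R^-,a)$.
- If $y_a>c$, it calls $(R^+,a)$. It also calls $(R^-,a+1)$ when $a<d$, and outputs $R^-$ as an *inner* box when $a=d$.

The output boxes are disjoint and cover $O_y$, and the inner ones lie in $O_y$.

There is at most one call for each pair $(r,a)$. Indeed, its parent must have pair $(r-e_a,a)$ if $r_a>0$, and pair $(r-e_{a-1},a-1)$ otherwise. So at most $d+1$ boxes of each shape are output.

A boundary box satisfies $-\bar\mu(R)\le\nu(R\cap O_y)\le\nu(R)+\bar\mu(R)$. Hence
$$|F(y)|\le d(m+1)^{d-1}2^{-m}+\sum_{R\text{ output}}|\nu(R)|.\tag{8}$$

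**Choose the design.** Let $Z=\sum_{|r|\le m}2^{|r|/2}\lesssim m^{d-1}2^{m/2}$. Select each box of shape $r$, for $|r|\le m$, with probability $2^{-|r|/2}/Z$, and query a uniformly random corner of it.

Since $\nu(R)$ is a signed sum of $F$ over the $2^d$ corners of $R$, Cauchy–Schwarz gives
$$\Big(\sum_{R\text{ output}}|\nu(R)|\Big)^2\le(d+1)Z\sum_{|r|\le m}\ \sum_{R\text{ of shape }r}2^{-|r|/2}\nu(R)^2\le(d+1)4^dZ^2\|\nu\|_\rho^2.$$
Take the least $m$ for which the first term in (8) is at most $\epsilon/8$. Then $m\asymp L$ and $2^m\asymp L^{d-1}/\epsilon$. So (3) holds with $V\lesssim L^{3d-3}/\epsilon$, and (4) gives the adversarial bound.

**Coarsen the grid for i.i.d. data.** Let $\epsilon'=\epsilon/(4d)$. By the case $d=1$ and (1), $O(\epsilon^{-3}\log n)$ queries give a distribution within expected error $\epsilon'$ of each marginal.

Greedily divide each axis into $O(1/\epsilon)$ intervals, each a singleton or of estimated mass at most $\epsilon'$. With fresh samples, estimate the CDF on the grid of right endpoints to expected error $\epsilon'$. By the adversarial bound and (1), this takes $O(\epsilon^{-3}L^{3d-2})$ queries.

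To answer a target $y$, move each coordinate to the right endpoint of its interval. The expected uniform error is at most $\epsilon'+3d\epsilon'\le\epsilon$. ∎

### 6.5 Proof of Theorem 5

**Simulate intersections.** The next lemma combines a dyadic partition of unity with the ridge representation of smooth functions (cf. Barron 1993).

**Lemma 3.** *Let $A\subseteq[n]^d$ be an intersection of $d+1$ members of $\mathcal H$. Then $\mathbf 1_A=\sum_{q\in\mathcal H}c_A(q)\mathbf 1_q$ on $[n]^d$ for coefficients with $\|c_A\|_1\lesssim\log^{d+1}n$.*

*Proof.* Let $p=d+1$. For each of the $p$ halfspaces, consider the affine functions that are at least $1$ on its grid points and at most $0$ on the other grid points. Their coefficient vectors form a nonempty polyhedron that contains no line, and so has a vertex. By Cramer's rule, the coefficients at a vertex are $n^{O(1)}$. We thus obtain such functions $z_1,\dots,z_p$ with $|z_k|\le2^J$ on the grid, where $J\lesssim\log n$.

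Fix a smooth $\varphi$ supported in $[1/2,2]$ with $\sum_{j\in\mathbb Z}\varphi(2^{-j}t)=1$ for all $t>0$. Put $\Phi(v)=\prod_{k=1}^p\varphi(v_k)$. On the grid,
$$\mathbf 1_A(x)=\sum_{j\in\{0,\dots,J\}^p}\Phi\big(2^{-j_1}z_1(x),\dots,2^{-j_p}z_p(x)\big).\tag{9}$$

Fourier inversion in polar coordinates gives
$$\Phi(v)=\int_{S^{p-1}}g_\omega(\langle\omega,v\rangle)\,d\omega,\qquad g_\omega(t)=\mathrm{Re}\int_0^\infty\hat\Phi(s\omega)s^{p-1}e^{2\pi ist}\,ds.$$
The integrand of $g'_\omega$ carries the factor $s^p$, and $\hat\Phi$ is a Schwartz function. Two integrations by parts therefore give $|g'_\omega(t)|\lesssim(1+t^2)^{-1}$, uniformly in $\omega$. Also $g_\omega(t)\to0$ as $t\to-\infty$. Hence
$$\Phi(v)=\int_{S^{p-1}}\int_{\mathbb R}g'_\omega(t)\,\mathbf 1\{\langle\omega,v\rangle\ge t\}\,dt\,d\omega.$$
This is a signed mixture of halfspaces with total weight $O(1)$.

The preimage of a halfspace under an affine map is a halfspace, the empty set or the whole space. Substituting into the $(J+1)^p$ terms of (9) and grouping equal subsets of the grid proves the lemma. ∎

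**Bracket the halfspaces.** We use the weighted cutting lemma (Chazelle and Friedman 1990, Matoušek 1991), which states the following. For finitely many hyperplanes in $\mathbb R^d$ with total weight $1$, and any $\delta\in(0,1)$, the space can be covered by $O(\delta^{-d})$ closed, possibly unbounded simplices. The interior of each simplex meets hyperplanes of total weight at most $\delta$.

For $y=(a,c)\in\mathbb R^d$, put $\ell_y(x)=x_d-\langle a,x'\rangle-c$. After a small perturbation, every member of $\mathcal H$ or its complement equals $\{\ell_y>0\}$ for some $y$ such that $\ell_y$ has no zero on the grid. Fix such a representative for each member. Complements need no separate treatment, because $\nu=\mu-\bar\mu$ has total mass zero.

Give the hyperplane $\{y:\ell_y(x)=0\}$ weight $\bar\mu(x)$, and apply the cutting lemma with $\delta=\epsilon/8$. Intersect the cells with a cube containing all representatives in its interior, and triangulate them. This leaves $O(\epsilon^{-d})$ bounded, full-dimensional simplices.

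For a simplex with vertices $y_0,\dots,y_d$, define
$$A^+=\{x:\ell_{y_k}(x)\ge0\text{ for all }k\},\qquad A^-=\{x:\ell_{y_k}(x)\le0\text{ for all }k\}.$$
If the representative of $q$ lies in this simplex, then $A^+\subseteq q\subseteq[n]^d\setminus A^-$. If $x\notin A^+\cup A^-$, its hyperplane meets the interior of the simplex. Such points have total $\bar\mu$-mass at most $\epsilon/8$, and therefore
$$|\nu(q)|\le\epsilon/8+\max\{|\nu(A^+)|,|\nu(A^-)|\}.$$

**Choose the design.** Let $\mathcal A$ be the family of nonempty sets $A^\pm$, so that $|\mathcal A|\lesssim\epsilon^{-d}$. Draw $A$ uniformly from $\mathcal A$, and query $q$ with probability $|c_A(q)|/\|c_A\|_1$. By Lemma 3 and Cauchy–Schwarz, every $A\in\mathcal A$ satisfies
$$\nu(A)^2\le\|c_A\|_1^2\,|\mathcal A|\,\|\nu\|_\rho^2.$$
So (3) holds with $V\lesssim\epsilon^{-d}\log^{2d+2}n$, and (4) completes the proof. ∎

### 6.6 Proof of Theorem 6

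The densities in Section 6.2 are bounded by $2$, so the i.i.d. lower bound was proved there. The argument for (1) transfers it to smooth adversaries. For the upper bound, we project onto a hyperbolic cross of Haar functions (see Dũng et al. 2018).

**Bound the bias.** Let $E_j$ average a function over the dyadic intervals of length $2^{-j}$. Put $\Delta_0=E_0$ and $\Delta_j=E_j-E_{j-1}$, and define
$$\Delta_r=\bigotimes_a\Delta_{r_a},\qquad\Pi=\sum_{|r|\le m}\Delta_r.$$
For fixed $y$, the quantity $(\Delta_j\mathbf 1\{x\le\cdot\})(y)$ is at most $1$ in absolute value. It vanishes outside a set of $x$ of length at most $2^{1-j}$. So any CDF $F$ with density at most $\sigma$ has $\|\Delta_rF\|_\infty\le\sigma2^{d-|r|}$. Since $F$ is continuous, $F=\sum_r\Delta_rF$, and
$$\|F-\Pi F\|_\infty\lesssim\sigma m^{d-1}2^{-m}.$$

**Bound the fluctuations.** Let $K(y,y')$ be the kernel of $\Pi$. For fixed $y$, the kernels of the operators $\Delta_r$ are orthogonal in $y'$. Each has supremum norm and squared $L^2$ norm at most $2^{|r|}$. Both $\|K(y,\cdot)\|_\infty$ and $\|K(y,\cdot)\|_2^2$ are therefore at most
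$$\Lambda=\sum_{|r|\le m}2^{|r|}\lesssim m^{d-1}2^m.$$

Query independent uniform points $y_t$, and output
$$\hat F(y)=\frac1T\sum_ta_tK(y,y_t).$$
Let $F_t$ be the conditional CDF of $x_t$ given the past, and let $\bar F=\frac1T\sum_tF_t$. The $t$-th summand has conditional mean $\Pi F_t(y)$. It depends on $y$ only through one of $2^{md}$ dyadic cells. Bernstein's inequality for martingales and a union bound give
$$\mathbb E\|\hat F-\Pi\bar F\|_\infty\lesssim\sqrt{\Lambda m/T}+\Lambda m/T.$$

For i.i.d. data, $\bar F$ is the target. For adversarial data, apply Azuma's inequality at the points of the $2^{-m}$ grid and use monotonicity between them. This shows that the empirical CDF is within $O(\sqrt{m/T}+\sigma2^{-m})$ of $\bar F$ in expected supremum norm.

**Choose the parameters.** Take $m\asymp\log(\sigma/\epsilon)$ with $2^m$ of order $\sigma m^{d-1}/\epsilon$, large enough that the bias terms total at most $\epsilon/2$. Then
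$$T\asymp\Lambda m/\epsilon^2\lesssim\sigma\epsilon^{-3}\log^{2d-1}(\sigma/\epsilon)$$
queries suffice. ∎

## 7. Conclusion

In every fixed dimension, one threshold query per point suffices to estimate an adaptively chosen sequence whose length is polylogarithmic in the grid size. The optimal exponent of $1/\epsilon$ is $3$ for orthants and $d+2$ for halfspaces. Two features of the one-dimensional theory fail in the plane: adaptive data become harder than i.i.d. data for orthants, and the dependence on $\log n$ becomes superlinear for halfspaces.

For adaptive orthant estimation on the grid, the power of $\log(1/\epsilon)$ remains between $2d-2$ and $3d-3$. For halfspaces, the power of $\log n$ remains between $2$ and $2d+3$. It is also open whether oblivious sequences are harder than i.i.d. ones, and whether these rates are attainable in time polylogarithmic in $n$.
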